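# Honest Credible Regions from an Arbitrary Projection-posterior: The Sharp Inflation Factor $2+\sqrt2$

Claude

*Autonomous unpublished manuscript*

***Abstract:*** A sparse projection-posterior passes conjugate Gaussian draws through a penalized least squares map. Its credible sets have been justified only asymptotically, for special maps or after a debiasing step that removes sparsity. We prove a finite-sample coverage theorem for every penalty, convex or not, and for every design, dimension and true mean. The credible region is a sublevel set of the penalized criterion, with its posterior cutoff multiplied by $L$. The target is the projection of the true mean. As the credibility tends to one, the worst-case coverage tends to one if and only if $L>2+\sqrt2$. Below this threshold the worst-case coverage is zero at every credibility, even for a constrained group LASSO. We determine the width of the transition and give an explicit variant with a prescribed confidence level. For group SCAD, group MCP and sparse additive models, the regions shrink at the usual optimal rates without conditions on the design. The main tool is a new inequality for correlated Gaussian vectors.

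## 1. Introduction

Group penalties, beginning with the group LASSO of Yuan and Lin (2006), select blocks of predictors and fit sparse additive models. Attaching uncertainty to their output is difficult, since the estimators are non-regular and the criterion may be non-convex. The usual remedy is debiasing. It was developed for groups by Mitra and Zhang (2016) and for additive components by Gregory, Mammen and Wahl (2021).

A projection-posterior is a Bayesian alternative in which an unrestricted posterior is mapped into the structured model. The idea has been used under shape restrictions (Lin and Dunson, 2014; Chakraborty and Ghosal, 2021; Wang and Ghosal, 2023) and for differential equations (Bhaumik and Ghosal, 2015). Coverage results in this literature rest on a limit distribution derived for the map at hand. Pal and Ghosal (2024) introduced projection-posteriors for the group LASSO, group SCAD and adaptive group LASSO, with automatic uncertainty quantification as a main motivation. Their coverage result is asymptotic and componentwise. It concerns debiased draws, which are no longer sparse. This leaves open whether the sparse projection-posterior itself can be trusted.

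We answer this question for all penalized least squares maps at once. Take the smallest sublevel set of the penalized criterion that has projection-posterior probability $1-\alpha$, and multiply its cutoff by $L$. Let $\delta(\alpha,L)$ be the largest probability, over all problems, that the resulting region misses the projection of the truth. We show that $\delta(\alpha,L)=1$ for $L<2+\sqrt2$. For $L=2+\sqrt2+t$ with $0<t\le1$,
$$
\bar\Phi(t z_\alpha)\le\delta(\alpha,L)\le5\alpha^{ct^2},
$$
where $c>0$ is an absolute constant, $\bar\Phi$ is the standard normal tail and $\bar\Phi(z_\alpha)=\alpha$. The result assumes no sparsity, compatibility, signal strength or correct specification of the mean.

Several earlier ideas are closely related. Sublevel credible regions are the lowest posterior loss regions of Bernardo (2005). Chen, Christensen and Tamer (2018) calibrated such regions by quasi-posterior draws, and Spokoiny and Zhilova (2015) by the bootstrap, in both cases under local quadratic approximations. Inflated credible balls are standard for particular priors and restricted truths (Szabó, van der Vaart and van Zanten, 2015; Belitser and Ghosal, 2020).

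On the frequentist side, Takatsu and Kuchibhotla (2025) construct general confidence sets for minimizers by sample splitting. Koltchinskii (2006) bounds excess risk by local Rademacher complexities. Wainwright (2025) does so by refitting a firmly non-expansive estimator to perturbed responses; see also Hu and Simchi-Levi (2026). These methods allow non-Gaussian errors, but they do not concern the credible regions of a projection-posterior. To our knowledge, neither a universal inflation factor for these regions nor its value was known.

Section 2 defines the regions, and Section 3 gives their coverage and size. Section 4 treats additive regression, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2. Methodology

### 2.1 Model and Notation

We observe $Y=\mu+\varepsilon\in\mathbb R^n$. The working model is $\mu=X\beta$, where $X=[X_{G_1},\dots,X_{G_K}]$ is a fixed $n\times p$ matrix with groups of sizes $p_1,\dots,p_K\le p_{\max}$. When this model holds, $\beta^0$ is the true coefficient. It has $s_0$ active groups, containing $p_0$ variables in total.

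We write $\|\cdot\|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. The vectors $Z,Z_1,Z_2,\dots$ have law $\gamma$ and are independent of each other and of $Y$.

### 2.2 Prior Specification and the Unrestricted Posterior

With working error variance $\tau^2$ and prior $\mathcal N_p(0,\tau^2a_n^{-1}I)$, the posterior of $X\beta$ is
$$
\mathcal N_n\big(H(a_n)Y,\ \tau^2H(a_n)\big),\qquad H(a_n)=X(X^{\mathrm T}X+a_nI)^{-1}X^{\mathrm T}. \tag{2.1}
$$
As $a_n\downarrow0$, $H(a_n)$ tends to the orthogonal projector onto the column space of $X$. The maps below ignore the orthogonal complement of that space. We may therefore represent the limiting posterior of the mean by
$$
\theta=Y+\tau Z,\qquad\tau=\kappa\sigma,
$$
where $\sigma$ is the error standard deviation. The ordinary posterior has $\kappa=1$, and other values give tempered posteriors. Corollary 1 allows $a_n>0$ and unknown $\sigma$.

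### 2.3 Projection Maps

For a penalty $P:\mathbb R^p\to[0,\infty]$, define the criterion, its excess and the map by
$$
M_\theta(u)=\|\theta-Xu\|^2+P(u),\qquad
\mathcal E_\theta(u)=M_\theta(u)-\min M_\theta,\qquad
\iota(\theta)\in\arg\min M_\theta .
$$
This includes the group LASSO, SCAD and MCP maps. It also includes projection onto a set, by taking $P=0$ on the set and $P=\infty$ elsewhere.

The penalized estimator is $\hat\beta=\iota(Y)$. The projection-posterior $\Pi(\cdot\mid Y)$ is the conditional law of $\beta^*=\iota(Y+\tau Z)$. It is the posterior of the parameter $\iota(\mu)$, so our target is a fixed minimizer $\beta^\dagger$ of $M_\mu$.

When the working model holds, one may take $\beta^\dagger=\beta^0$ whenever
$$
\|X(u-\beta^0)\|^2\ge P(\beta^0)-P(u)\quad\text{for all }u.
$$
This is automatic for projection onto any set containing $\beta^0$, such as the vectors with at most $s\ge s_0$ active groups. For SCAD and MCP it is a signal strength condition.

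### 2.4 Credible Regions

Define
$$
r_\alpha=\inf\{r:\Pi(\mathcal E_Y(\beta^*)\le r\mid Y)\ge1-\alpha\},\qquad
\mathcal C(\alpha,L)=\{u:\mathcal E_Y(u)\le Lr_\alpha\}.
$$
For $L\ge1$ this is a $(1-\alpha)$-credible region. Its cutoff is computed by evaluating the observed criterion at the posterior draws. The region may be disconnected and may contain several competing sparse models. Their supports form a confidence set for the support of $\beta^\dagger$, with at least the coverage of the region.

We also study a variant based on finitely many draws.

**Algorithm 1.**

1. Compute $\hat\beta$ and draw $Z_1,\dots,Z_N$.
2. Let $q_N$ be the largest of the $2N$ numbers $\mathcal E_{Y\pm2\tau Z_j}(\hat\beta)$.
3. Report $\mathcal C_N=\{u:\mathcal E_Y(u)\le3q_N\}$.

## 3. Main Results

### 3.1 Main Assumptions

The following two assumptions are in force throughout.

**Assumption 1 (Errors).** $\varepsilon\sim\mathcal N_n(0,\sigma^2I)$. The mean $\mu\in\mathbb R^n$ is arbitrary.

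**Assumption 2 (Well-defined map).** The penalty is non-random, measurable and not identically infinite. Every $M_\theta$ attains its minimum, and $\iota$ is measurable.

For fixed $\kappa$, let
$$
\delta(\alpha,L)=\sup\mathbb P\{\beta^\dagger\notin\mathcal C(\alpha,L)\},
$$
where the supremum is over all $n,p,X,P,\iota,\mu,\sigma$ and $\beta^\dagger$.

### 3.2 Uncertainty Quantification

Put
$$
\rho=(1+\kappa^2)^{-1/2},\qquad L_*=\frac1{1-\rho},\qquad C_\kappa=3+(10+\kappa^2)(1+2/\kappa)^2 .
$$
For the ordinary posterior, $L_*=2+\sqrt2$.

**Theorem 1 (Sharp inflation factor).** *Let $0<\alpha<1/2$.*

1. *If $L>L_*$ and $\eta=(L-L_*)/\{L_*(L-1)\}$, then $\delta(\alpha,L)\le5\alpha^{\eta^2/C_\kappa}$. More generally, every fixed $u$ with $P(u)<\infty$ satisfies*
$$
\mathbb P\Big\{\mathcal E_Y(u)>Lr_\alpha+\frac L{L_*}\mathcal E_\mu(u)\Big\}\le5\alpha^{\eta^2/C_\kappa}. \tag{3.1}
$$
2. *If $L\ge L_*$, then*
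$$
\delta(\alpha,L)\ge\bar\Phi\Big(\kappa z_\alpha\frac{L-L_*}{L+1/\rho}\Big).
$$
3. *If $L<L_*$, then $\delta(\alpha,L)=1$. This value is approached by the constrained group LASSO with one group, an orthonormal design and $\beta^0=0$.*

Consequently, for a bounded sequence $L_j$,
$$
\delta(\alpha_j,L_j)\to0\quad\Longleftrightarrow\quad(L_j-L_*)\sqrt{\log(1/\alpha_j)}\to+\infty .
$$
Non-convexity and misspecification do not raise the threshold, since the example in part 3 has neither. Also, $L_*>1$ for every $\kappa$, so tempering alone never suffices. When $\beta^0$ is not a minimizer of $M_\mu$, taking $u=\beta^0$ in (3.1) gives the allowance for penalization bias.

**Remark (Euclidean balls fail).** The shape of the region matters. Take $\sigma=\kappa=1$, $X=I_{d+1}$, $\mu=0$ and $t=d^{1/4}/2$. Project onto the convex set $\{(at,v):\|v\|\le a\le1\}$, which contains the truth. If $\|\theta_2\|\ge1$, the projection of $(\theta_1,\theta_2)$ maximizes
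$$
2a(t\theta_1+\|\theta_2\|)-a^2(t^2+1)
$$
over $a\in[0,1]$. For a posterior draw the maximizer is $a=1$ with probability tending to one. The posterior thus concentrates on a set of diameter $2$ at distance at least $t$ from the truth. No constant inflation of the smallest credible ball gives coverage.

The next corollary covers the sampler of Pal and Ghosal (2024). That sampler draws $\tau$ from a data-dependent law and then draws $X\beta$ from (2.1). Let $d_{\min}$ be the smallest nonzero singular value of $X$.

**Corollary 1 (Proper prior and unknown variance).** *Suppose that $\Pi(\tau\le\kappa'\sigma\mid Y)\to0$ in probability for every $\kappa'<1$, and that*
$$
(a_n/d_{\min}^2)^2\,(n+\|\mu\|^2/\sigma^2)\to0 .
$$
*If $r_\alpha$ is computed from this sampler and $L>2+\sqrt2$, then the limit superior of the non-coverage probability is at most the bound of Theorem 1(1) with $\kappa=1$.*

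In particular, overestimating $\sigma$ does not invalidate the bound.

### 3.3 Coverage at a Prescribed Level

Theorem 1 locates the threshold, but its exponent is too small for numerical calibration. Two further results address the level. The first shows that credibility becomes coverage under a large universal inflation, up to a factor of at most four in the error probability.

**Theorem 2 (Credibility and coverage).** *For $\kappa=1$ and $0<\alpha<1/2$,*
$$
2\alpha\le\lim_{L\to\infty}\delta(\alpha,L)\le4\alpha .
$$

The second is fully explicit.

**Theorem 3 (Finitely many draws).** *Let $\tau=\sigma$. The region $\mathcal C_N$ contains all $2N$ projection-posterior draws $\iota(Y\pm\sigma Z_j)$, and*
$$
\mathbb P\big\{\mathcal E_Y(\beta^\dagger)+2\mathcal E_\mu(\hat\beta)\le3q_N\big\}\ge\frac N{N+1}.
$$
*In particular, $\mathbb P(\beta^\dagger\in\mathcal C_N)\ge N/(N+1)$. For data-dependent $\tau$, both bounds decrease by at most $\mathbb P(\tau<\sigma)$.*

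Thus 38 refits give a 95% confidence region for any map.

### 3.4 Size of the Regions

**Theorem 4 (Size).** *Let $\tau=\sigma$ and $0<\zeta<1$. For every penalty,*
$$
\mathbb E r_\alpha\le\alpha^{-1}\,\mathbb E\,\mathcal E_{\mu+\sqrt5\varepsilon}(\beta^\dagger). \tag{3.2}
$$
*In each of the two cases below, with probability at least $1-3\zeta$, all $u\in\mathcal C(\alpha,L)$ satisfy*
$$
\|Xu-\mu\|^2+P(u)\le(8L+4)\Big\{\min M_\mu+11\sigma^2\Big(V+\log\frac2{\alpha\zeta}\Big)\Big\}. \tag{3.3}
$$

1. *The map projects onto the vectors with at most $s$ active groups, $1\le s\le K$. Here $V=s\{p_{\max}+\log(eK/s)\}$.*
2. *The penalty is $P(u)=\sum_k\mathcal P_k(\|X_{G_k}u_k\|)$, where $\mathcal P_k(t)\ge2\min(\lambda_kt,\lambda_k^2)$ and $\lambda_k^2=20\sigma^2(p_k+\log K)$. Here $V=1$.*

*Bound (3.3) also holds for $\mathcal C_N$, with $L=3$ and $\alpha=1/N$.*

An oracle knowing $\mu$ would set the cutoff from the law of $\mathcal E_{\mu+\varepsilon}(\beta^\dagger)$. Bound (3.2) compares the posterior cutoff with this quantity, at the same $\mu$ and at $\sqrt5$ times the noise level.

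Case 2 covers the group LASSO, SCAD and MCP with tuning parameters that are suitable multiples of $\lambda_k$. The last two penalties vanish at zero and are bounded by a multiple of $\lambda_k^2$. For them, when $\mu=X\beta^0$ and $s_0\ge1$, every design gives
$$
\sup_{u\in\mathcal C(\alpha,L)}\frac1n\|X(u-\beta^0)\|^2=O_P\Big(\frac{\sigma^2(p_0+s_0\log K)}n\Big),
$$
without knowledge of $s_0$. This is the minimax prediction rate (Lounici et al., 2011), up to the difference between $\log K$ and $\log(eK/s_0)$.

There is no conflict with the non-adaptation results of Nickl and van de Geer (2013), because the target is $\beta^\dagger$. It plays the role of a surrogate in the sense of Genovese and Wasserman (2008).

## 4. Nonparametric Additive Regression

Let $\mu_i=f^0(x_i)$ at arbitrary points $x_i\in[0,1]^K$, and write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. Fix uniformly bounded functions $\phi_1,\phi_2,\dots$ and a smoothness index $\nu>1/2$. Consider
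$$
\mathcal F=\Big\{x\mapsto\sum_{k\in S}\sum_{j\ge1}b_{kj}\,j^{-\nu}\phi_j(x^{(k)}):\ |S|\le s,\ \ \sum_jb_{kj}^2\le1\text{ for all }k\Big\}.
$$
The trigonometric basis gives sparse sums of periodic Sobolev functions. We project each unrestricted draw onto $\mathcal F$ by least squares. The fitted vectors form a compact set, so a measurable projection exists. Our proofs never use that the coefficient is finite-dimensional.

**Theorem 5 (Credible regions for the additive model).** *Let $\tau=\sigma$, $1\le s\le K$ and $f^0\in\mathcal F$.*

1. *(Coverage) The coverage guarantees of Theorems 1–3 hold for the true function $f^0$.*
2. *(Rate) With probability at least $1-3\zeta$, every $f\in\mathcal C(\alpha,L)$ satisfies*
$$
\|f-f^0\|_n^2\le C\Big\{sn^{-2\nu/(2\nu+1)}+\frac{s\log(eK/s)}n+\frac1n\log\frac2{\alpha\zeta}\Big\},
$$
*where $C$ depends only on $L$, $\nu$, $\sigma$ and the bound on the $\phi_j$. The same holds for $\mathcal C_N$ with $\alpha=1/N$.*

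The first two terms form the minimax rate of Raskutti, Wainwright and Yu (2012). No undersmoothing or debiasing is used, and the covariates may be arbitrarily dependent. If $f^0\notin\mathcal F$, the regions cover its best approximation in $\mathcal F$, and the rate gains the term $C\inf_{f\in\mathcal F}\|f-f^0\|_n^2$.

## 5. Discussion

The sparse draws of a projection-posterior suffice for valid inference on the parameter that the map defines. Their spread must be measured by the penalized criterion, and the required inflation is then the same for all maps.

The results have three limitations. The errors are Gaussian. The map is a global minimizer, which a local solver for SCAD need not find. Finally, the penalty must not depend on $Y$. Selection from a fixed finite grid of penalties is covered by a union bound, but adaptive group LASSO weights must come from independent data.

Theorem 1 determines the threshold exactly and the exponent of $\alpha$ up to a constant factor. The exact exponent remains open.

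## References

- Barnard, G. A. (1963). Discussion of a paper by M. S. Bartlett. *J. Roy. Statist. Soc. B* 25, 294.
- Belitser, E. and Ghosal, S. (2020). Empirical Bayes oracle uncertainty quantification for regression. *Ann. Statist.* 48.
- Bernardo, J. M. (2005). Intrinsic credible regions. *Test* 14.
- Bhaumik, P. and Ghosal, S. (2015). Bayesian two-step estimation in differential equation models. *Electron. J. Stat.* 9.
- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.
- Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* 49.
- Chen, X., Christensen, T. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* 86.
- Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Ann. Statist.* 36.
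- Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.
- Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1.
- Hu, H. and Simchi-Levi, D. (2026). Interleaved resampling and refitting. arXiv:2603.14218.
- Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34.
- Lin, L. and Dunson, D. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* 101.
- Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.
- Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.* 10.
- Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* 41.
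- Pal, S. and Ghosal, S. (2024). Bayesian high-dimensional grouped-regression using sparse projection-posterior. arXiv:2411.15713.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13.
- Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* 43.
- Szabó, B., van der Vaart, A. and van Zanten, H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43.
- Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
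- Wang, K. and Ghosal, S. (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. *Ann. Statist.* 51.
- Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. B* 68.

## Supplementary Materials

### Supplement A: Proofs of the Theorems

Rescale so that $\sigma=1$, and write $\xi=\varepsilon$ and $W=\xi+\kappa Z$. Fix $u$ with $P(u)<\infty$. Except in the proof of (3.1), we take $u=\beta^\dagger$. Define
$$
\psi(w)=\mathcal E_{\mu+w}(u)=\sup_v\big\{2\langle w,X(v-u)\rangle+M_\mu(u)-M_\mu(v)\big\}.
$$
This function is finite, convex and nonnegative. Let $\ell_w$ be the affine function in the supremum that corresponds to $v=\iota(\mu+w)$. Then
$$
\ell_w\le\psi,\qquad\ell_w(w)=\psi(w),\qquad
\mathcal E_{\mu+x}\big(\iota(\mu+w)\big)=\psi(x)-\ell_w(x). \tag{A.1}
$$
For $u=\beta^\dagger$ we have $\psi(0)=0$, and hence $\ell_w(0)\le0$. We write $r_\alpha(x)$ for the cutoff when $\xi=x$.

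The main tool is the following inequality. It is in the spirit of the reverse hypercontractivity of Borell (1982), but it involves a half-space that moves with the second vector. All lemmas are proved in Supplement B.

**Lemma 1 (Moving half-spaces).** *Let $\xi,\xi'$ be jointly Gaussian, each with law $\gamma$, with cross-covariance $\rho I$. Let $\vartheta>\rho$ and $\eta=1-\rho/\vartheta$. Let $A,D$ be Borel sets with $\gamma(A),\gamma(D)\ge b>0$. Suppose that each $H_x$ is a closed half-space or $\mathbb R^n$, that $\{(x,v):v\in H_x\}$ is measurable, and that*
$$
H_x\supseteq\vartheta D-(\vartheta-\rho)x\quad\text{for all }x.
$$
*Then*
$$
\mathbb P(\xi\in A\cap H_{\xi'})\ge\frac\pi{32}\Big(\frac b2\Big)^{C_\kappa/\eta^2}.
$$

**Proof of Theorem 1(1).** Put $\vartheta=1-1/L$ and $\Delta=\psi(0)=\mathcal E_\mu(u)$. Then $\vartheta>\rho$, and $1-\rho/\vartheta$ equals the $\eta$ of the theorem. Let
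$$
B=\{x:\psi(x)>Lr_\alpha(x)+L\Delta/L_*\},
$$
and suppose that $\gamma(B)>0$. Let $m_0$ be a median of $\psi(\xi)$ given $\xi\in B$. The sets
$$
A=B\cap\{\psi\ge m_0\},\qquad D=\{\psi\le m_0\}
$$
both have measure at least $\gamma(B)/2$. Define
$$
H_x=\{v:\ell_{x/\rho}(v)\le\vartheta m_0+\Delta/L_*\}.
$$

Take $y\in D$, and put $w=x/\rho$ and $c=\rho(\vartheta-\rho)$. Since $\ell_w$ is affine,
$$
\ell_w\big(\vartheta y-(\vartheta-\rho)x\big)=\vartheta\ell_w(y)-c\,\ell_w(w)+(1-\vartheta+c)\,\ell_w(0).
$$
Here $\ell_w(y)\le m_0$, $\ell_w(w)\ge0$ and $\ell_w(0)\le\Delta$. Moreover, $0\le1-\vartheta+c\le1-\rho=1/L_*$. So $H_x$ satisfies the hypothesis of Lemma 1.

Set $\xi'=\rho W$. Given $\xi\in A$, (A.1) shows that with probability at least $1-\alpha$,
$$
\ell_W(\xi)\ge\psi(\xi)-r_\alpha(\xi)>\vartheta\psi(\xi)+\Delta/L_*\ge\vartheta m_0+\Delta/L_* .
$$
Hence $\mathbb P(\xi\in A\cap H_{\xi'})\le\alpha$. Lemma 1 gives
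$$
\gamma(B)\le4(11\alpha)^{\eta^2/C_\kappa}\le5\alpha^{\eta^2/C_\kappa},
$$
because $\eta<1$, $C_\kappa\ge13$ and $11^{1/13}<5/4$. ∎

**Proof of Theorem 1(2).** Put
$$
a=\frac{\kappa z_\alpha}{1/\rho+L/L_*-1},\qquad
x_0=a\Big(\frac L{L_*}-1\Big)=\kappa z_\alpha\frac{L-L_*}{L+1/\rho}.
$$
Take $X=I_{d+1}$ with groups of sizes $1$ and $d$. Project onto $\{0\}\cup\{(1,v):\|v\|=a/\sqrt d\}$. All these points are equidistant from $\mu=((1+a^2/d)/2,\,0)$. We may thus take $\beta^\dagger=0$, and then
$$
\psi(w)=2\big(w_1+a\|w_2\|/\sqrt d\big)_+ .
$$

Condition on $\xi_1=x>x_0$ and let $d\to\infty$. All limits below are in probability. We have $\psi(\xi)\to2(x+a)$. Since $x_0+a/\rho=\kappa z_\alpha$,
$$
\Pi(\beta^*=0\mid Y)\to\bar\Phi\big((x+a/\rho)/\kappa\big)<\alpha .
$$
On the event $\beta^*\ne0$,
$$
\mathcal E_Y(\beta^*)=\frac{2a}{\sqrt d}\Big(\|\xi_2\|-\frac{\langle\xi_2,W_2\rangle}{\|W_2\|}\Big)\to2a(1-\rho).
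$$
Therefore $Lr_\alpha\le2(x_0+a)+o_P(1)$, and the conditional non-coverage probability tends to one. Fatou's lemma gives $\delta(\alpha,L)\ge\bar\Phi(x_0)$. ∎

**Proof of Theorem 1(3).** Take $X=I_d$ and $\mu=0$, and project onto $\{\|u\|\le1\}$. With probability tending to one,
$$
\mathcal E_Y(0)=2\|\xi\|-1,\qquad
\mathcal E_Y(\beta^*)=2\big(\|\xi\|-\langle\xi,W\rangle/\|W\|\big).
$$
After division by $2\sqrt d$, these converge in probability to $1$ and $1-\rho$. Hence $\mathcal E_Y(0)/r_\alpha\to L_*>L$ in probability. ∎

**Proof of Corollary 1.** Let $0<\tau_1<\tau_2$, and let $u_i$ minimize $M_{Y+\tau_iZ}$. Then $u_i$ minimizes $\mathcal E_Y(u)/\tau_i-2\langle Z,Xu\rangle$. Adding the two optimality inequalities gives $\mathcal E_Y(u_1)\le\mathcal E_Y(u_2)$.

Put $e_n=a_n/d_{\min}^2$. For $e_n\le1/2$, the Kullback–Leibler divergence of (2.1) from its limit at $a_n=0$ is at most $e_n^2(n+\|Y\|^2/\tau^2)/2$. This is $o_P(1)$ uniformly over $\tau>\kappa'\sigma$. By Pinsker's inequality, so is the total variation distance.

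Fix $\kappa'<1$ and $\alpha'>\alpha$. By the two facts above, with probability tending to one the sampler's cutoff is at least the cutoff $r_{\alpha'}$ of the limiting posterior at scale $\kappa'\sigma$. Apply Theorem 1(1), and then let $\kappa'\uparrow1$ and $\alpha'\downarrow\alpha$. ∎

Theorems 2 and 3 compare two replications of the experiment, using the following deterministic lemma.

**Lemma 2 (Two replications).** *Let $0<\phi\le\pi/4$, $k>\tan\phi$ and $\omega>1$. For $U,U'\in\mathbb R^n$, put*
$$
x_\pm=U\cos\phi\pm U'\sin\phi,\qquad z_\pm=U\sin\phi\mp U'\cos\phi .
$$
*Suppose that, for both signs,*
$$
(\psi-\ell_{x_\pm})(x_\pm+kz_\pm)\le a_\pm,\qquad
\ell_{x_\pm}\big(x_\pm-\omega\cot(\phi)\,z_\pm\big)\ge-a_\pm . \tag{A.2}
$$
*Then, with $C=1+\omega/\{2\sin\phi\,(k\cos\phi-\sin\phi)\}$,*
$$
\sum_\pm\big\{(\omega-1)\psi(x_\pm)-\omega\ell_{x_\pm}(0)\big\}\le C(a_++a_-).
$$

The next lemma says that a Gaussian point is rarely close to a kink of a convex function. Define
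$$
q(x,z)=\sum_\pm(\psi-\ell_x)(x\pm z),\qquad r(x,z)=\sum_\pm(\psi-\ell_{x\pm z})(x).
$$

**Lemma 3 (Kinks are rare).** *For each integer $J\ge4$ there is a constant $A_J$, depending only on $J$, such that $\mathbb P\{q(\xi,Z)>A_J\,r(\xi,Z)\}\le3/J$.*

**Proof of Theorem 2.** The limit exists because $\delta$ is nonincreasing in $L$.

For the lower bound, take $n=1$, $X=1$ and $\mu=0$, and project onto $[-t,t]$. If $|Y|>z_\alpha+t$, then $r_\alpha=0<\mathcal E_Y(0)$. Letting $t\downarrow0$ gives $\delta(\alpha,L)\ge2\alpha$ for all $L$.

For the upper bound, fix $\zeta>0$ and choose $J$ with $3/J\le\zeta^2$. By Lemma 3 and Markov's inequality, the set
$$
\Omega=\big\{x:\mathbb P\{q(x,Z)>A_J\,r(x,Z)\}\le\zeta\big\}
$$
has measure at least $1-\zeta$. Put $a(x)=2A_Jr_\alpha(x)$. For $x\in\Omega$, we have $q(x,Z)\le a(x)$ with probability at least $1-2\alpha-\zeta$. Since $\psi\ge0$, this event implies $\langle g_x,Z\rangle\le\psi(x)+a(x)$, where $g_x$ is the gradient of $\ell_x$.

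Choose $\phi<\pi/4$ and $\omega>1$ with $\omega\cot\phi$ so close to one that
$$
\sup_{v\ge0}\big\{\bar\Phi\big(v/(\omega\cot\phi)\big)-\bar\Phi(v)\big\}\le\zeta .
$$
Then, for $x\in\Omega$, the pair $(x,Z)$ satisfies both inequalities in (A.2), with $k=1$ and bound $a(x)$, with probability at least $1-2\alpha-2\zeta$.

Let $B=\{x\in\Omega:(\omega-1)\psi(x)>Ca(x)\}$, and let $U,U'$ be independent with law $\gamma$. Each pair $(x_\pm,z_\pm)$ has the law of $(\xi,Z)$. The vectors $x_+$ and $x_-$ have nonnegative correlation $\cos2\phi$. They can therefore be represented as conditionally independent and identically distributed, which gives
$$
\mathbb P(x_+\in B,\ x_-\in B)\ge\gamma(B)^2 .
$$
On this event, Lemma 2 shows that (A.2) fails for at least one sign. Hence $\gamma(B)^2\le2\gamma(B)(2\alpha+2\zeta)$.

With $L=2A_JC/(\omega-1)$, we obtain $\delta(\alpha,L)\le4\alpha+5\zeta$. This $L$ depends only on $\zeta$, which was arbitrary. ∎

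**Proof of Theorem 3.** The function $t\mapsto M_{Y+tZ}(\hat\beta)-M_{Y+tZ}(\beta^*)$ is affine. It equals $-\mathcal E_Y(\beta^*)$ at $t=0$ and is nonnegative at $t=1$. Its value at $t=2$ is therefore at least $\mathcal E_Y(\beta^*)$, so
$$
\mathcal E_Y(\beta^*)\le\mathcal E_{Y+2Z}(\hat\beta). \tag{A.3}
$$
This proves the first claim.

For coverage we use exchangeability, as in Monte Carlo tests (Barnard, 1963). Put $Z_0=\xi$ and, for $0\le i\le N$,
$$
a_i=\max_{j\ne i}\max_\pm\,(\psi-\ell_{Z_i})(Z_i\pm2Z_j).
$$
Then $a_0=q_N$. Apply Lemma 2 with $\phi=\pi/4$ and $k=\omega=2$, for which $z_\pm=x_\mp$ and $C=3$. Because $\psi\ge0$, condition (A.2) holds for every pair $(x_+,x_-)=(Z_i,Z_j)$, with bounds $a_i$ and $a_j$. Hence at most one index satisfies
$$
\psi(Z_i)-2\ell_{Z_i}(0)>3a_i .
$$
By exchangeability, $i=0$ does so with probability at most $1/(N+1)$. Finally, $\psi(\xi)=\mathcal E_Y(\beta^\dagger)$ and $-\ell_\xi(0)=\mathcal E_\mu(\hat\beta)$.

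The function $t\mapsto\mathcal E_{Y+tZ}(\hat\beta)$ is convex, nonnegative and zero at $t=0$. So $q_N$ is nondecreasing in $\tau$, which gives the last claim. ∎

**Lemma 4 (Quadratic criteria).** *For symmetric $Q$ with $0\preceq Q\preceq I$, let*
$$
\Psi_Q(w)=(\mu+w)^{\mathrm T}Q(\mu+w)-2\langle w,\mu\rangle-\|\mu\|^2 .
$$
*Then $\mathbb E\exp\{\Psi_Q(\sqrt5Z)/20\}\le e^{\operatorname{tr}Q}$.*

**Proof of Theorem 4.** By (A.3) and (A.1),
$$
\mathbb E\,\mathcal E_Y(\beta^*)\le\mathbb E\psi(\xi+2Z)-\mathbb E\psi(\xi)\le\mathbb E\psi(\sqrt5\xi).
$$
The conditional Markov inequality gives (3.2).

Next let $\Psi(w)=\sup_v\{2\langle w,Xv-\mu\rangle-M_\mu(v)\}$. We first show that
$$
\mathbb E\exp\{\Psi(\sqrt5Z)/20\}\le e^V, \tag{A.4}
$$
using weights in the style of Birgé and Massart (2001). Let $Q_S$ be the projector onto the span of the groups in $S$. In case 1, $\Psi=\max_{|S|=s}\Psi_{Q_S}$, and (A.4) follows from Lemma 4.

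In case 2 we use Maurey's sparsification (Pisier, 1981). Given $v$, put $f_k=X_{G_k}v_k$ and $\pi_k=\min(1,\|f_k\|/\lambda_k)$. Include each $k$ in a random set $S$ independently with probability $\pi_k$, and let $\tilde f=\sum_{k\in S}f_k/\pi_k$. Then $\mathbb E\tilde f=Xv$, and
$$
\mathbb E\Big\{\|\tilde f-\mu\|^2+\sum_{k\in S}\lambda_k^2\Big\}\le\|Xv-\mu\|^2+2\sum_k\pi_k\lambda_k^2\le M_\mu(v).
$$
Hence $\Psi\le\max_S\{\Psi_{Q_S}-\sum_{k\in S}\lambda_k^2\}$. By Lemma 4, the left side of (A.4) is at most $\sum_SK^{-|S|}\le e$.

Now put $T=20\{V+\log(2/(\alpha\zeta))\}$. By (A.4),
$$
\mathbb P\big\{\max_\pm\Psi(\xi\pm2Z)>T\big\}\le\alpha\zeta .
$$
Since $\mathcal E_{\mu+w}(v)=\Psi(w)-2\langle w,Xv-\mu\rangle+M_\mu(v)$,
$$
\sum_\pm\mathcal E_{Y\pm2Z}(\hat\beta)=\Psi(\xi+2Z)+\Psi(\xi-2Z)-2\Psi(\xi).
$$
By (A.3) and Markov's inequality, $r_\alpha\le2\{T-\Psi(\xi)\}$ with probability at least $1-\zeta$. A union bound gives the same for $q_N$ when $\alpha=1/N$.

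Jensen's inequality shows that (A.4) also holds with $2$ in place of $\sqrt5$. So $\Psi(2\xi)\le T$ with probability at least $1-\zeta$. Taking $v=\beta^\dagger$ in the definition of $\Psi$ and using a Gaussian tail bound gives
$$
-\Psi(\xi)\le2\min M_\mu+2\log(1/\zeta)
$$
with probability at least $1-\zeta$.

Finally, $\mathcal E_{\mu+2\xi}(v)\ge0$ can be rewritten as
$$
M_\mu(v)\le\Psi(2\xi)-2\Psi(\xi)+2\mathcal E_Y(v).
$$
On the three events above, the right side is at most $(4L+2)\{T-\Psi(\xi)\}$ throughout the region. This gives (3.3). ∎

**Proof of Theorem 5.** Part 1 holds because $f^0$ minimizes $M_\mu$. For part 2, the proof of (3.3) shows that it suffices to verify (A.4).

Let $B_n=n^{1/(2\nu+1)}$, and let $v_{kj}\in\mathbb R^n$ have entries $j^{-\nu}\phi_j(x_i^{(k)})/\sigma$. For $|S|=s$, put
$$
\Gamma_S=\sum_{k\in S}\sum_jv_{kj}v_{kj}^{\mathrm T},\qquad Q_S=\Gamma_S(\Gamma_S+B_nI)^{-1}.
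$$
On $\mathcal F$ we have $B_n(s-\sum b_{kj}^2)\ge0$. Adding this term and dropping the norm constraints leaves a ridge problem. Its value gives $\Psi\le sB_n+\max_S\Psi_{Q_S}$.

Since $\Gamma_S\succeq v_{kj}v_{kj}^{\mathrm T}$,
$$
\operatorname{tr}Q_S=\sum_{k,j}v_{kj}^{\mathrm T}(\Gamma_S+B_nI)^{-1}v_{kj}
\le\sum_{k,j}\min\Big(1,\frac{\|v_{kj}\|^2}{B_n}\Big)\le C'sB_n .
$$
The last step uses $\|v_{kj}\|^2=O(nj^{-2\nu})$ and $\nu>1/2$. Lemma 4 now gives (A.4) with $V=(C'+1)sB_n+s\log(eK/s)$. ∎

### Supplement B: Proofs of the Lemmas

**Proof of Lemma 1.** Put $\bar\rho=\sqrt{1-\rho^2}=\kappa\rho$. Given $\xi'=x$, the vector $\xi$ has the law of $\rho x+\bar\rho Z$. Let $E_x=\{\rho x+\bar\rho Z\in A\}$, and define $R(x)\ge0$ by
$$
\mathbb P(E_x)=e^{-R(x)^2/2}.
$$
Let $m(x)$ and $\Sigma(x)$ be the mean and covariance of $Z$ given $E_x$. Let $\sigma_i(x)>0$ be the eigenvalues of $\Sigma(x)$.

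*Step 1: two estimates.* The conditional law of $Z$ has relative entropy $R^2/2$ with respect to $\gamma$. Among laws with given mean and covariance, the Gaussian minimizes this entropy. Thus
$$
\|m\|^2+\sum_i(\sigma_i-1-\log\sigma_i)\le R^2 . \tag{B.1}
$$
Differentiation gives $\nabla(R^2/2)=-m/\kappa$. Together with $\|m\|\le R$, this shows that $R$ is $1/\kappa$-Lipschitz, a form of the gradient estimate of Hamilton (1993).

*Step 2: a monotone map.* The law of $\xi$ given $\xi'=x$ and $\xi\in A$ is an exponential family with natural parameter $\rho x/\bar\rho^2$. Its mean $\rho x+\bar\rho m(x)$ therefore has Jacobian $\rho\Sigma(x)$. Define
$$
F(x)=x+\bar\rho\,m(x)/\vartheta,\qquad\text{so that}\qquad\nabla F=\eta I+(1-\eta)\Sigma\succeq\eta I .
$$
Being smooth and strongly monotone, $F$ is a diffeomorphism of $\mathbb R^n$. If $F(x)\in D$, then
$$
\rho x+\bar\rho m(x)=\vartheta F(x)-(\vartheta-\rho)x\in H_x .
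$$

*Step 3: a half-space containing the conditional mean has mass.* Fix $x$ with $F(x)\in D$. By Step 2, there is a unit vector $e$ such that $\rho x+\bar\rho Z\in H_x$ whenever $T=\langle e,Z-m(x)\rangle\le0$.

The density of $T$ is at most $1/\sqrt{2\pi}$, so
$$
\mathbb E[|T|;E_x]\ge\int_0^\infty\Big(\mathbb P(E_x)-\frac{2v}{\sqrt{2\pi}}\Big)_+dv=\frac{\sqrt{2\pi}}4\,\mathbb P(E_x)^2 .
$$
Since $\mathbb E[T;E_x]=0$, the negative part of $T$ contributes half of this. Also $\mathbb E[T^2;E_x]\le\mathbb E\langle e,Z\rangle^2=1$. The Cauchy–Schwarz inequality gives $\mathbb P(E_x,\,T\le0)\ge(\pi/32)\,\mathbb P(E_x)^4$. Hence
$$
\mathbb P(\xi\in A\cap H_{\xi'})\ge\frac\pi{32}\,\mathcal I,\qquad
\mathcal I=\int_{F^{-1}(D)}e^{-2R^2}\,d\gamma . \tag{B.2}
$$

*Step 4: the displacement.* Write $x=F^{-1}(y)=y+h(y)$. Then $\|h(y)\|=\kappa(1-\eta)\|m(x)\|$. The Lipschitz bound gives
$$
R(x)\le R(y)+(1-\eta)\|m(x)\| .
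$$
We use this in two ways, first with $\|m\|\le R$ and then with convexity of the square:
$$
\|m(x)\|\le R(x)\le\frac{R(y)}\eta,\qquad R(x)^2-\|m(x)\|^2\le\frac{R(y)^2}\eta . \tag{B.3}
$$

*Step 5: two changes of variables.* The matrix $\nabla h$ is symmetric. Its eigenvalues are $e_i=1/a_i-1\in(-1,1/\eta)$, where $a_i=\eta+(1-\eta)\sigma_i(x)$.

Put $t=\eta/2$. The map $y\mapsto y-th(y)$ has Jacobian at least $I/2$, so it is also a diffeomorphism. For $c\in\{1,-t\}$, let
$$
J_c(y)=\det(I+c\nabla h)\exp\big\{-c\langle y,h\rangle-c^2\|h\|^2/2\big\}.
$$
Then $\int g(y+ch(y))J_c(y)\,d\gamma(y)=\int g\,d\gamma$ for all measurable $g\ge0$.

The term $\langle y,h\rangle$ has no dimension-free bound, but it cancels in the following combination:
$$
\log J_1+\frac1t\log J_{-t}=-\sum_i\chi_i-\frac{1+t}2\|h\|^2,\qquad
\chi_i=-\log(1+e_i)-\frac1t\log(1-te_i)\ge0 .
$$
We have $-\log(1-v)\le v+v^2$ for $v\le1/2$, and $v-\log(1+v)\le v^2/(1+v)$ for $v>-1$. Since $t\le a_i/2$,
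$$
\chi_i\le(a_i+t)e_i^2\le\frac32\,\frac{(1-a_i)^2}{a_i}\le\frac3\eta\,(\sigma_i-1-\log\sigma_i).
$$
For the last step, note that $a_i$ lies between $1$ and $\sigma_i$ and that $a_i\ge\eta$. Then use $\sigma-1-\log\sigma\ge(\sigma-1)^2/\{2\max(1,\sigma)\}$.

By (B.1) and (B.3), $\sum_i\chi_i\le3R(y)^2/\eta^2$. Since $(1+t)(1-\eta)^2\le1$, we obtain
$$
\log J_1-2R(x)^2\ge-\frac1t\log J_{-t}-\frac{5+\kappa^2/2}{\eta^2}R(y)^2 . \tag{B.4}
$$
All terms here grow at most quadratically in $y$, so they are integrable.

Let $\mathbb E_D$ denote expectation under $\gamma(\cdot\mid D)$. The first change of variables gives $\mathcal I=\gamma(D)\,\mathbb E_D[J_1e^{-2R(x)^2}]$. The second gives $\mathbb E_DJ_{-t}\le1/\gamma(D)$. Applying Jensen's inequality to both and using (B.4),
$$
\log\mathcal I\ge-\Big(1+\frac2\eta\Big)\log\frac1b-\frac{5+\kappa^2/2}{\eta^2}\,\mathbb E_DR^2 . \tag{B.5}
$$

*Step 6: conclusion.* Put $\varrho=\sqrt{2\log(2/b)}$ and $A'=\{R\le\varrho\}$. Since
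$$
b\le\gamma(A)=\int e^{-R^2/2}\,d\gamma\le\gamma(A')+b/2,
$$
we have $\gamma(A')\ge b/2$.

Talagrand's (1996) inequality states that $W_2(\pi,\gamma)^2\le2\,\mathrm{KL}(\pi\,\|\,\gamma)$ for every probability measure $\pi$ on $\mathbb R^n$, where $W_2$ is the quadratic Wasserstein distance. It places both $\gamma(\cdot\mid D)$ and $\gamma(\cdot\mid A')$ within $\varrho$ of $\gamma$. As $R$ is $1/\kappa$-Lipschitz,
$$
(\mathbb E_DR^2)^{1/2}\le(1+2/\kappa)\,\varrho .
$$
Substituting in (B.5) and using $1+2/\eta\le3/\eta^2$ gives $\log\mathcal I\ge-(C_\kappa/\eta^2)\log(2/b)$. The lemma follows from (B.2). ∎

**Proof of Lemma 2.** Write $\ell_\pm=\ell_{x_\pm}$, with gradients $g_\pm$. Since $\ell_\mp\le\psi$, the first condition gives $(\ell_\mp-\ell_\pm)(x_\pm+kz_\pm)\le a_\pm$. Adding the two inequalities,
$$
2(k\cos\phi-\sin\phi)\,\langle g_+-g_-,U'\rangle\le a_++a_- .
$$
Next,
$$
x_\pm-\omega\cot(\phi)\,z_\pm=-(\omega-1)x_\pm\pm\omega U'/\sin\phi .
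$$
The second condition therefore reads
$$
(\omega-1)\psi(x_\pm)-\omega\ell_\pm(0)\le a_\pm\pm\omega\langle g_\pm,U'\rangle/\sin\phi .
$$
Add these two inequalities and use the first display. ∎

**Proof of Lemma 3.** Let $h=1/(2J^2)$. For $j=1,\dots,J$, put
$$
x_j=\xi\cos(jh)+Z\sin(jh),\qquad z_j=-\xi\sin(jh)+Z\cos(jh).
$$
Each pair $(x_j,z_j)$ has the law of $(\xi,Z)$. Write $q_j=q(x_j,z_j)$ and $r_j=r(x_j,z_j)$. It suffices to show that at most three indices can satisfy $q_j>A_Jr_j$.

Compose all functions with the linear map $(a,b)\mapsto a\xi+bZ$. We may then work in $\mathbb R^2$, where the $x_j$ are fixed points of the unit circle and the $z_j$ are their unit tangents. Below, $C$ denotes constants depending only on this configuration, and hence only on $J$.

*Claim.* Let segments $I,I'$ cross at a point interior to both, and let $x_j$ be interior to their convex hull. Let $\ell,\ell'\le\psi$ be affine, with $\psi-\ell\le a$ on $I$ and $\psi-\ell'\le a'$ on $I'$. Then $q_j\le C(a+a'+r_j)$, with $C$ depending only on $I$, $I'$ and $x_j$.

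To see this, note that $\ell'+a'-\ell\ge\psi-\ell\ge0$ on $I'$. This affine function is at most $a+a'$ at the crossing point, so it is at most $C(a+a')$ on $I'$. By convexity, $0\le\psi-\ell\le C(a+a')$ on the hull. Choose $t\in(0,1)$ with $x_j\pm tz_j$ in the hull. Bounding $\psi$ below by $\ell_{x_j\pm z_j}$ gives
$$
tq_j-(1-t)r_j\le\psi(x_j+tz_j)+\psi(x_j-tz_j)-2\psi(x_j)\le2C(a+a').
$$
This proves the claim. We apply it to finitely many configurations, of two types.

First let $i<j<l$. The segments $[x_i,x_i+z_i]$ and $[x_l,x_l-z_l]$ cross. The point $x_j$ is interior to the triangle formed by $x_i$, $x_l$ and the crossing point. Using $\ell_{x_i+z_i}$ and $\ell_{x_l-z_l}$, we get
$$
q_j\le C(r_i+r_j+r_l). \tag{B.6}
$$

Second let $j\ne j'$, and consider the crossing segments $[x_j-z_j,x_j+z_j]$ and $[x_{j'}-z_{j'},x_{j'}+z_{j'}]$. Rotate so that $x_j,x_{j'}$ lie at angles $\pm\varphi$, where $h/2\le\varphi\le Jh$. The hull of the segments contains the rectangle
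$$
\{(a,b):|a-\cos\varphi|\le\sin\varphi,\ |b|\le\cos\varphi-\sin\varphi\}.
$$
Every $x_i=(a,b)$ satisfies $|a-\cos\varphi|\le(Jh)^2/2=h/4$ and $|b|\le Jh\le1/8$. It is therefore interior to this rectangle. Using $\ell_{x_j}$ and $\ell_{x_{j'}}$, we get
$$
q_i\le C(q_j+q_{j'}+r_i)\quad\text{for every }i. \tag{B.7}
$$

Now take any four indices. Apply (B.6) to the middle two, and then (B.7) to the outer two. All four values of $q$ are then at most $A_J$ times the largest of the four values of $r$, for a constant $A_J$. So $q\le A_Jr$ holds at one of the four indices. ∎

**Proof of Lemma 4.** In an eigenbasis of $Q$ the expectation factorizes. A coordinate with eigenvalue $a\in[0,1]$ and mean component $\mu_i$ contributes
$$
\mathbb E\exp\Big\{\frac{aZ_i^2}4-\frac{(1-a)\mu_iZ_i}{\sqrt{20}}-\frac{(1-a)\mu_i^2}{20}\Big\}
=\Big(1-\frac a2\Big)^{-1/2}\exp\Big\{-\frac{(1-a)\mu_i^2}{20(2-a)}\Big\}\le e^a .
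$$
Multiplying over the coordinates proves the lemma. ∎
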